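# Finding Optimal Attribute Groupings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When exploring labelled data, one often wants to divide the attributes into groups that a classifier needs to see together. For instance, two drugs may predict an adverse reaction only in combination. The ASTRID method of Henelius, Puolamäki and Ukkonen finds such groups by ordering the attributes greedily and then cutting the order into segments. Their theorem states that the result is optimal whenever the reward function is monotonic. We give a shorter proof, for the same algorithm and under the same assumption. The original proof follows the sorting loop from one iteration to the next. We replace this analysis by a single exchange argument and finish by counting. The new proof also covers clusters of size one, which the original argument overlooks.

## 1 Introduction

A grouping of the attributes of a dataset can be scored by shuffling the groups independently within each class and measuring how well a classifier learns from the shuffled data. Separating attributes that interact should lower this score. We therefore look for the highest-scoring grouping of a given size $k$.

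Henelius et al. [1] proposed an algorithm that orders the $m$ attributes and then cuts the order in $k-1$ places, using $\mathcal O(m^2)$ evaluations of the score. Their theorem says that the algorithm is exact under a monotonicity assumption. In this paper we give a simpler proof of that theorem.

The idea is as follows. The algorithm needs only $k-1$ cuts that split no cluster of the optimal grouping, and these can be named directly: cut in front of the first attribute of each cluster. If such a cut did split a cluster, the algorithm would have broken a cluster while a harmless choice was available.

**Running Example** We borrow from [1] the case of four attributes with optimal grouping $\{\{1,2\},\{3\},\{4\}\}$. Suppose that the attributes are sorted into the order $3,4,1,2$. The first attributes of the clusters are $3$, $4$ and $1$. Cutting in front of the last two of these gives $3\mid 4\mid 1,2$, which is the optimal grouping.

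### 1.1 Contributions

- We give a short, self-contained proof of the optimality theorem of [1], with no induction or auxiliary lemmas. It holds for all cluster sizes and all ways of resolving ties (Sec. 3).
- We show that one step of the original proof needs a further argument when there are singleton clusters, and explain why the new proof does not need that step (Sec. 4).

## 2 Related Work

The problem, the monotonicity assumption, the algorithm and the theorem are all due to [1, Sec. 4]. The proof given there is the only earlier one we know of. The follow-up paper [2] uses the algorithm and refers to [1] for the details. We keep one observation from the original proof, namely that a cut which splits no cluster scores higher than a cut which splits one. The difference lies in how we show that enough such cuts exist.

The other main contribution of [1] is a randomisation test for a given grouping, which builds on [3, 4]. The optimality theorem is independent of that test, and we do not discuss the test here.

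Exchange arguments are a standard tool for greedy algorithms. Ours shows that an attribute lying between two members of a cluster cannot be the first of another cluster. This is the three-vertex condition by which Corneil and Krueger [5] characterise generic graph search, specialised to a disjoint union of cliques. We use no result from [5].

Partitions have also been recovered from other kinds of queries, e.g., evaluations of an approximately additive function [6], rank queries [7] and pairwise queries [8]. These works analyse different algorithms under different assumptions.

## 3 Finding the Optimal Grouping

We begin by restating the problem and the algorithm of [1], and then prove the theorem.

### 3.1 Preliminaries

A *grouping* is a partition of the attributes $[m]=\{1,\ldots,m\}$ into non-empty groups, and $\mathcal P$ is the set of all groupings.

**Problem 1.** For $1\le k\le m$ and a reward function $\hat T:\mathcal P\to\mathbb R$, maximise $\hat T$ over the groupings with exactly $k$ groups.

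Let $\mathcal S_0$ be a solution to Prob. 1. We reserve the word *cluster* for its $k$ members. A cluster is *unbroken* in a grouping $\mathcal S$ if it lies within a single group of $\mathcal S$, and *broken* otherwise. We write $F(\mathcal S)$ for the set of clusters unbroken in $\mathcal S$.

**Definition 1.** The reward function $\hat T$ is *monotonic* if, for all $\mathcal S,\mathcal S'\in\mathcal P$,

$$F(\mathcal S)\subsetneq F(\mathcal S')\quad\Longrightarrow\quad \hat T(\mathcal S)<\hat T(\mathcal S').$$

### 3.2 Clustering Algorithm

For $B\subseteq[m]$, let $\mathcal G(B)$ be the grouping in which each attribute of $B$ is alone and the remaining attributes, if any, form one group.

**Algorithm 1** (from [1]). The input is $k$, $m$ and $\hat T$.

*Sorting*

1. $B\leftarrow\emptyset$, $C\leftarrow[m]$
2. **for** $i=1$ **to** $m$ **do**
3. $\quad$ choose $j\in C$ maximising $\hat T(\mathcal G(B\cup\{j\}))$
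4. $\quad B\leftarrow B\cup\{j\}$, $C\leftarrow C\setminus\{j\}$
5. $\quad a_i\leftarrow j$
6. **end for**

*Grouping*

7. $t_i\leftarrow\hat T(\{\{a_1,\ldots,a_i\},\{a_{i+1},\ldots,a_m\}\})$ for $i\in[m-1]$
8. $i_0\leftarrow0$, $i_k\leftarrow m$
9. choose the indices $i_1<\cdots<i_{k-1}$ of the $k-1$ largest entries of $(t_1,\ldots,t_{m-1})$
10. $S_j\leftarrow\{a_{i_{j-1}+1},\ldots,a_{i_j}\}$ for $j\in[k]$
11. **return** $\{S_1,\ldots,S_k\}$

During sorting, the current grouping is $\mathcal G(B)$, and each iteration *detaches* one attribute from $C$. A choice *breaks* a cluster if it turns that cluster from unbroken to broken. We call the two-group groupings in line 7 *cuts*. A cut *splits* a cluster if the cluster has members on both sides of it.

**Theorem 1** ([1]). *If $\hat T$ is monotonic, then Alg. 1 returns $\mathcal S_0$, however ties are resolved.*

*Proof.* Detaching an attribute either leaves $F$ unchanged or removes from $F$ just that attribute's cluster. Hence, by monotonicity,

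$$\text{line 3 breaks a cluster only if every choice in } C \text{ would break one.}\tag{$*$}$$

Let $y\ne a_1$ be the first attribute of a cluster $Y$ in the order $a_1,\ldots,a_m$. Suppose that the cut just before $y$ splits a cluster $X$. Then $X$ was broken while $y$ was still in $C$. A singleton cannot be broken, so $(*)$ gives $|Y|>1$. But then detaching $y$ broke $Y$, although detaching a remaining member of the already broken $X$ would have broken nothing. This contradicts $(*)$.

The $k-1$ clusters not containing $a_1$ thus give $k-1$ distinct cuts with $F=\mathcal S_0$. By monotonicity these outscore every cut that splits a cluster, so no cut chosen in line 9 splits a cluster. The $k$ output groups are therefore disjoint non-empty unions of the $k$ clusters, so each is a single cluster. ∎

## 4 Comparison with the Original Proof

The proof in [1] first shows that each cluster occupies consecutive positions in the order. It does so by following the loop. Once a cluster is partly detached, the next choice is said to come from the same cluster, on the grounds that any other choice has a lower reward by monotonicity.

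Monotonicity does not give this inequality if a singleton cluster is still in $C$. Detaching the singleton and continuing with the partly detached cluster both leave $F$ unchanged, so Def. 1 does not compare them.

**Example 1.** In the running example, with $k=3$ and $\mathcal S_0=\{\{1,2\},\{3\},\{4\}\}$, let

$$\hat T(\mathcal S)=|F(\mathcal S)|+\begin{cases}1/2&\text{if }\{2,4\}\in\mathcal S,\\ 0&\text{otherwise.}\end{cases}$$

The grouping $\mathcal S_0$ has reward $3$. Every other grouping of size three breaks $\{1,2\}$ and has reward at most $2.5$, so $\mathcal S_0$ is optimal. The reward is monotonic, since a strict inclusion raises $|F|$ by at least $1$.

Now take $B=\{1\}$. Continuing the cluster with attribute $2$ gives $\{\{1\},\{2\},\{3,4\}\}$, with reward $2$. Choosing attribute $3$ gives $\{\{1\},\{3\},\{2,4\}\}$, with reward $2.5$. From this state, line 3 would leave the partly detached cluster.

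The algorithm never reaches this state, so the original proof can be repaired. The repaired analysis of the sorting phase has two stages. One first shows that all singleton clusters are detached before any other attribute, and then shows by induction along the loop that the remaining clusters are detached one at a time.

In our proof the second paragraph replaces both stages. It examines only two iterations, the one that breaks $X$ and the one that detaches $y$, and it applies the same fact $(*)$ to each. That the clusters are consecutive is now a consequence of the theorem rather than a step in its proof.

## 5 Discussion and Conclusion

We have proved the optimality theorem for the ASTRID clustering algorithm from one observation: the sorting phase never breaks a cluster when it can avoid doing so. This observation supplies $k-1$ cuts that split no cluster, and counting identifies the output.

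The algorithm and the assumption are exactly those of [1]. As noted there, a reward computed from classifier accuracy need not be monotonic. The theorem gives no guarantee in that case, and it would be of interest to know how much of the optimal grouping is still recovered when $(*)$ fails in only a few iterations.
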